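# The Worst Adversary Is Gaussian: High-Accuracy List-Decoding with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In list-decodable learning, an $\alpha$-fraction of a dataset is drawn from an unknown distribution $G$ and the rest is arbitrary. Chen, Compton, Kane and Li showed that if $G$ is a Gaussian with known covariance, then a list of dimension-independent size can approximate $G$ to any accuracy. This fails when the covariance is unknown. A single Gaussian $H$ has exponentially many well-separated Gaussian components of weight $\alpha$, and the adversary can make the data look like a clean sample from $H$. We ask whether the adversary has any other way to hide $G$.

We show that it has none. For an arbitrary Gaussian $G$ on $\mathbb R^d$, we compute in time $d^{\mathrm{poly}(1/\alpha\varepsilon)}$ a list of $\exp(\mathrm{poly}(1/\alpha\varepsilon))$ Gaussians such that, up to error $\varepsilon$ in total variation, $G$ is a component of one of them with the same weight $\alpha$. As a consequence, we determine the optimal total variation error of list-decodable Gaussian estimation exactly. It is the distance between $N(0,\alpha^2)$ and $N(0,1)$. Every larger error is achievable in polynomial time with a list of constant size, and every smaller error requires a list of size $e^{\Omega(d)}$. We also obtain high-accuracy list-decoding for the spiked covariance model.

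## 1 Introduction

List-decodable learning [BBV08, CSV17] asks what can be learned from a dataset in which only an $\alpha$-fraction of the points are genuine. The outliers may imitate other plausible sources, so the learner returns a list of hypotheses and is judged by the best one. Until recently, the guarantees for Gaussians in this model were coarse. Chen, Compton, Kane and Li [CCKL25] then showed that for inliers drawn from $N(\mu,I)$, a list of size $\exp(O(\log^2(1/\alpha)/\varepsilon^2))$ locates $\mu$ to within any $\varepsilon>0$, in any dimension. The underlying reason is that no probability density can lie above $\alpha N(\mu,I)$ for too many well-separated $\mu$.

This reasoning breaks down once the covariance may vary. For every unit vector $v$,
$$\alpha\cdot N\big(0,\,I-(1-\alpha^2)vv^\top\big)\le N(0,I)\quad\text{pointwise}.$$
An adversary can therefore pad a sample from any of these Gaussians into a sample from $N(0,I)$, which reveals nothing about $v$. An accurate list must then have size exponential in the dimension.

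This attack is very special, since it completes the inliers to a larger Gaussian. A general adversary can produce data that resembles no Gaussian at all, and one might expect that it can hide more. We ask:

> *Is hiding inside a larger Gaussian the only obstruction to high-accuracy list-decoding of Gaussians?*

A positive answer requires much more than a coarse estimate of the parameters. If $\alpha N(\mu,\Sigma)\le N(0,I)$, then $\Sigma\preceq I$ and $I-\Sigma$ has bounded trace. To exhibit the larger Gaussian, the learner must therefore get the variance nearly right in all but a bounded number of directions, and must not noticeably underestimate it in any direction.

### 1.1 Our Results

We use the noise model of [CCKL25].

**Definition 1.1.** A set $S$ of $n$ points is *$\alpha$-pure* with respect to $G$ if it contains $\alpha n$ independent samples from $G$, called the inliers. The other points are arbitrary and may depend on the inliers.

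**Definition 1.2.** A Gaussian $H$ is an *$(\alpha,\varepsilon)$-envelope* of a Gaussian $G$ if there is a Gaussian $G'$ with $d_{\rm TV}(G,G')\le\varepsilon$ and $\alpha G'(x)\le H(x)$ for all $x$.

Our main result is that envelopes can be list-decoded to any accuracy, efficiently.

**Theorem 1.3.** *Let $\alpha,\varepsilon\in(0,1/2]$ and $K=(\alpha\varepsilon)^{-C}$, where $C$ is a large absolute constant. There is an algorithm which takes an $\alpha$-pure set of $n\ge d^K$ points with respect to an arbitrary Gaussian $G$ on $\mathbb R^d$, runs in time $n^{\mathrm{poly}(1/\alpha)}$, and outputs at most $e^K$ Gaussians. With probability at least $0.9$, one of them is an $(\alpha,\varepsilon)$-envelope of $G$.*

Thus, after guessing one entry of a constant-size list, the learner knows as much about $G$ as it would if the adversary had completed the inliers to a Gaussian. The list size must be exponential in $1/\varepsilon$ (Proposition 4.5).

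The theorem loses nothing in the weight $\alpha$. This lets us find the exact limit of list-decodable Gaussian estimation. Let
$$\tau(\alpha)=d_{\rm TV}\big(N(0,\alpha^2),N(0,1)\big)=\Pr_{Z\sim N(0,1)}\big[\alpha t<|Z|\le t\big],\qquad t=\sqrt{\frac{2\log(1/\alpha)}{1-\alpha^2}}.$$

**Theorem 1.4.** *Let $\alpha,\varepsilon\in(0,1/2]$.*

*(a) With probability at least $0.9$, the list of Theorem 1.3 contains a Gaussian within total variation distance $\tau(\alpha)+\varepsilon$ of $G$.*

*(b) There are $c_0,n_0>0$, depending only on $\alpha$ and $\varepsilon$, such that the following holds for $n\ge n_0$. Any algorithm which, for every Gaussian $G$, achieves total variation error $\tau(\alpha)-\varepsilon$ with probability $1/2$ needs lists of size at least $c_0e^{c_0d}$. This holds even if the list may contain arbitrary distributions.*

For example, $\tau(1/2)\approx0.32$ and $\tau(1/4)\approx0.58$. As $\alpha\to0$, we have $1-\tau(\alpha)\sim2\alpha\sqrt{\log(1/\alpha)/\pi}$. The best previous polynomial-time guarantee that we know of is error $1-\exp(-\mathrm{poly}(1/\alpha))$, due to Ivkov and Kothari [IK22].

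Theorem 1.3 also gives arbitrarily accurate lists for families whose members cannot hide inside a Gaussian in many ways. One such family is the spiked covariance model, which underlies principal component analysis.

**Corollary 1.5.** *Suppose that $G=N(\mu,\Sigma_0+P)$, where $\Sigma_0\succ0$ is known, $\mu$ is unknown, and $P\succeq0$ is an unknown matrix of rank at most $r$ and arbitrary norm. From an $\alpha$-pure set of $n\ge d^{\mathrm{poly}(1/\alpha\varepsilon)}$ points, one can compute $L=\exp(\mathrm{poly}((r+1)/\alpha\varepsilon))$ Gaussians in time $L\cdot n^{\mathrm{poly}(1/\alpha)}$. With probability at least $0.9$, one of them is within total variation distance $\varepsilon$ of $G$.*

The proof is in Appendix A.1. The sign of the spike matters, since the lower bound in Theorem 1.4 uses a single negative spike. The case $r=0$ is the problem of [CCKL25]. In that case our list size and our exponent of $d$ are worse than theirs, but our running time has no doubly exponential term. We have not optimized any of the polynomials.

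### 1.2 Related work

List-decodable mean estimation was developed in [CSV17, DKS18] and many later papers; see [DK23]. The high-accuracy problem is due to [CCKL25]. We follow their plan of starting from a coarse list, filtering, and examining Hermite moment tensors.

For unknown covariance, [IK22] recover the parameters up to $\mathrm{poly}(1/\alpha)$ factors, and [DKLPP23] give a spectral algorithm with relative Frobenius error $\mathrm{poly}(1/\alpha)$. We use [IK22] as a black box. Their algorithm also tolerates an adversary who chooses which inliers to keep, which we do not consider. They note that $N(0,\alpha^2)$ and $N(0,1)$ cannot be distinguished, and that statistical query lower bounds [DKS17] suggest that time $d^{\Omega(1/\alpha)}$ is necessary.

Arbitrarily accurate estimation is also possible under realizable contamination [DKP26, VPHK26], where the data density is bounded on both sides by multiples of the inlier density. In the quantum setting, [ACCLM26] refine the output of [IK22] by truncating Gaussian states to low photon number and solving a tensor problem. Their goal is to maximize a fidelity. Our truncation of the square root of a Gaussian density in Section 5.2 is the same operation as their photon number truncation.

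## 2 Preliminaries

We write $c$ and $C$ for small and large absolute constants, which may change between occurrences. Let $\ell=\log(1/\alpha)$ and $\gamma=N(0,I)$. We assume $d\ge2$, take all Gaussians to be nondegenerate, and identify them with their densities. A *quadratic* is a polynomial of degree at most two. We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle_G$ and $\|\cdot\|_G$ for the inner product and norm of $L^2(G)$. Running times assume exact real arithmetic and linear algebra. The subroutine of [IK22] also depends polynomially on the bit complexity of the instance.

The Hermite tensors are the symmetric tensors defined by $e^{\langle\xi,x\rangle-|\xi|^2/2}=\sum_j\langle \mathrm{He}_j(x),\xi^{\otimes j}\rangle/j!$. They satisfy $\mathbb E_{x\sim\gamma}\mathrm{He}_j(x+\xi)=\xi^{\otimes j}$, and $\|\langle T,\mathrm{He}_j\rangle\|_\gamma^2=j!\,\|T\|_F^2$ for symmetric $T$. We need three known results.

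**Fact 2.1** (Hypercontractivity; see [O'D14]). *A polynomial $P$ of degree $j$ in a Gaussian vector satisfies $\|P\|_{L^q}\le(q-1)^{j/2}\|P\|_{L^2}$ for $q\ge2$. Hence a quadratic $p$ satisfies $\Pr_G[|p|>t\|p\|_G]\le Ce^{-ct}$. If also $\mathbb E_Gp=0$ and $\|p\|_G\le c$, then $\log\mathbb E_Ge^p\le C\|p\|_G^2$.*

**Fact 2.2** ([DMR18, AAL23]). *The distance $d_{\rm TV}(N(\mu,\Sigma),\gamma)$ is within absolute constant factors of $\min(1,|\mu|+\|\Sigma-I\|_F)$.*

**Theorem 2.3** (S-inequality [LO99]). *Let $A$ be a closed symmetric convex set and $A_0=\{|x_1|\le w\}$ a slab with $\gamma(A)=\gamma(A_0)$. Then $\gamma(tA)\ge\gamma(tA_0)$ for all $t\ge1$.*

### 2.1 Low-accuracy list-decodable Gaussian estimation

For $B\ge2$, we say that $G$ is *$B$-near* $H$ if, in affine coordinates where $H=\gamma$, we have $G=N(\mu,\Sigma)$ with
$$|\mu|\le B,\qquad\|\Sigma-I\|_F\le B,\qquad\Sigma\succeq I/B.$$

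**Lemma 2.4.** *If $G$ is $B$-near $H$, then $H$ is $B^2$-near $G$, every quadratic $p$ satisfies $\|p\|_G\le B^C\|p\|_H$, and $\|\log(G/H)\|_G\le B^C$.*

The proof is in Appendix A.2. In this language, [IK22, Theorem 1.4] gives the following.

**Theorem 2.5** ([IK22]). *Given an $\alpha$-pure set of $n\ge d^{\mathrm{poly}(1/\alpha)}$ points with respect to a Gaussian $G$, one can compute $2^{\mathrm{poly}(1/\alpha)}$ Gaussians in time $n^{\mathrm{poly}(1/\alpha)}$. With probability at least $0.99$, $G$ is $B_0$-near one of them, where $B_0=\alpha^{-C}$.*

## 3 Technical overview

### 3.1 Information-theoretic bounds

Given Theorem 1.3, finding the optimal error is an extremal problem: how far can $G$ be from $H$ if $\alpha G\le H$? We compare likelihood ratios in the convex order. A one-dimensional argument shows that shifting the mean never helps, and the S-inequality shows that it is best to shrink a single direction. For the lower bound, we show that no distribution is much better than $N(0,I)$ for many nearly orthogonal choices of this direction.

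### 3.2 Efficient list-decodable learning

The algorithm of [CCKL25] finds a subspace of bounded dimension that nearly contains the unknown parameter. Here no such subspace can be found, as the example in the introduction shows. We instead run a local search on a guess $H$, and show that whenever $H$ is not an envelope, the data suggests how to improve it.

**A witness for failure.** The condition $\alpha G\le H$ says that the quadratic $f=\log(G/H)$ is at most $\ell$ everywhere. We relax it by asking only that $\mathbb E_Qf\le\ell+O(\varepsilon)$ for all distributions $Q$ whose first two moments are within bounded distance of those of $G$. The relaxed condition still makes $H$ an envelope. If it fails, there is a Gaussian witness $Q$ with $\mathbb E_Qf\ge\ell+\varepsilon$, and we would like to move $H$ toward $Q$.

**The witness is visible in the data.** The function $Q/H$ is nonnegative and has mean $1$ under $H$. The inliers alone contribute about
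$$\alpha\,\mathbb E_G[Q/H]=\alpha\,\mathbb E_Q[G/H]\ge\alpha\,e^{\mathbb E_Qf}\ge e^\varepsilon$$
to its average over the data, and the outliers cannot cancel this. This step is why nothing is lost in $\alpha$.

**From the witness to a direction.** We do not know $Q$. Consider the path of Gaussians $Q_z$ whose first two moments interpolate linearly between $H$ and $Q$. After filtering and truncation, the data average of $Q_z/H$ becomes a bounded holomorphic function of $z$. It is at most $1$ at $z=0$ and noticeably larger at $z=1$, so one of its first few Taylor coefficients is large. That coefficient pairs Hermite moment tensors of the data with tensor powers of the moment difference between $Q$ and $H$. A random contraction of one of these tensors therefore correlates with the moment difference, with probability independent of $d$.

Each successful guess lowers a potential function by a fixed amount. The algorithm cannot evaluate the potential, so it outputs every iterate of many independent runs.

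## 4 Information-theoretic bounds

### 4.1 Warm-up: the Gaussians inside a Gaussian

**Lemma 4.1.** *If $\alpha N(\mu,\Sigma)\le\gamma$, then*
$$\alpha^2I\preceq\Sigma\preceq I,\qquad\operatorname{tr}(I-\Sigma)\le2\ell,\qquad\mu\mu^\top\preceq2\ell\,(I-\Sigma).$$

*Proof.* In an eigenbasis of $\Sigma$, the density ratio is a product of ratios $N(\mu_i,\lambda_i)/N(0,1)$. Such a ratio is bounded only if it is identically $1$ or $\lambda_i<1$. In the second case, the logarithm of its maximum is $\frac12\log\frac1{\lambda_i}+\frac{\mu_i^2}{2(1-\lambda_i)}$. Hence
$$\sum_{i:\lambda_i<1}\Big(\log\frac1{\lambda_i}+\frac{\mu_i^2}{1-\lambda_i}\Big)\le2\ell.$$
The claims follow, using $1-\lambda\le\log(1/\lambda)$ and Cauchy–Schwarz. ∎

### 4.2 The extremal pair

**Theorem 4.2.** *If Gaussians $G$ and $H$ satisfy $\alpha G\le H$, then $d_{\rm TV}(G,H)\le\tau(\alpha)$.*

Together with Theorem 1.3 and the triangle inequality, this proves Theorem 1.4(a).

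*Proof.* For positive random variables of mean one, write $X\le_{\rm cx}Y$ if $\mathbb E(X-t)_+\le\mathbb E(Y-t)_+$ for all $t\ge0$. Let $V$ be positive, of mean one, and independent of $X$ and $Y$. Conditioning on $V$ shows that $X\le_{\rm cx}Y$ implies $XV\le_{\rm cx}YV$. Jensen's inequality gives $X\le_{\rm cx}XV$.

For $a\in(0,1]$, let $\rho_a$ be the ratio $N(0,a^2)/N(0,1)$ evaluated at a standard normal $Z$. For $a<1$ we have $\rho_a=a^{-1}e^{-U_0^2}$, where $U_0$ is a positive multiple of $|Z|$. Suppose that $X=a^{-1}e^{-U^2}$ has mean one, with $U\ge0$, and put
$$D(u)=\Pr[U\le u]-\Pr[U_0\le u].$$
We use the classical cut criterion [KN63]: if $D$ is first nonpositive and then nonnegative, then $X\le_{\rm cx}\rho_a$. Indeed, the function $t\mapsto\mathbb E(X-t)_+-\mathbb E(\rho_a-t)_+$ is then first nonincreasing and then nondecreasing, and it vanishes at $t=0$ and for $t\ge1/a$. The criterion applies in two cases.

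*One dimension, any mean.* Let $X$ be a bounded, nonconstant ratio $N(\mu,\lambda)/N(0,1)$ evaluated at $Z$, with maximum $1/a$. Then $U=s|Z-x_0|$ for some $s>0$ and $x_0$. The logarithm of the ratio of the densities of $U$ and $U_0$ is $\log\cosh(x_0u/s)$ plus an affine function of $u^2$. This is concave in $u^2$, so $\{D'\ge0\}$ is an interval. Since $D(0)=D(\infty)=0$, the function $D$ is first nonpositive and then nonnegative.

*Any dimension, mean zero.* Let $X=\prod_i\rho_{a_i}$ with independent factors and $a=\prod_ia_i<1$. Then $U$ is a seminorm of a standard Gaussian vector. By Theorem 2.3, if $D(u_1)\ge0$ for some $u_1>0$, then $D(u)\ge0$ for all $u\ge u_1$.

Now choose coordinates in which $H=\gamma$ and $G$ is a product. Under $H$, the ratio $G/H$ is a product of independent one-dimensional ratios $X_i$. Their maxima $1/a_i$ satisfy $a=\prod_ia_i\ge\alpha$. With all factors independent,
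$$\prod_iX_i\ \le_{\rm cx}\ \prod_i\rho_{a_i}\ \le_{\rm cx}\ \rho_{\alpha/a}\prod_i\rho_{a_i}\ \le_{\rm cx}\ \rho_\alpha.$$
Therefore $d_{\rm TV}(G,H)=\mathbb E(\prod_iX_i-1)_+\le\mathbb E(\rho_\alpha-1)_+=\tau(\alpha)$. ∎

### 4.3 List size lower bounds

Both lower bounds use the following standard reduction, which holds for any notion of a hypothesis being *good* for a Gaussian.

**Lemma 4.3.** *Let $\beta\in(\alpha,1)$, and suppose that a density $D$ satisfies $D\ge\beta G_i$ for $i=1,\dots,M$. Suppose that no hypothesis is good for more than $m$ of the $G_i$. If $n\ge n_0(\alpha,\beta)$, then any algorithm whose list contains a good hypothesis with probability $1/2$ needs lists of size $M/(4m)$.*

*Proof.* Write $D=\beta G_i+(1-\beta)D_i$. Given $\alpha n$ inliers from $G_i$, the adversary draws $n'\sim\mathrm{Bin}(n,\beta)$. If $n'\ge\alpha n$, it adds $n'-\alpha n$ samples from $G_i$ and $n-n'$ samples from $D_i$, and shuffles. For $n\ge n_0$, the dataset is within total variation distance $1/4$ of $D^{\otimes n}$. So on input $D^{\otimes n}$, each $G_i$ has a good hypothesis in the list with probability at least $1/4$. Sum over $i$. ∎

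**Proposition 4.4.** *Theorem 1.4(b) holds.*

*Proof.* Let $\delta=\varepsilon/2$. Choose $\beta\in(\alpha,1)$ with $\tau(\beta)\ge\tau(\alpha)-\delta$, and put $\kappa=\beta\delta^2/2$. Random sign vectors give $\lfloor e^{\kappa^2d/4}\rfloor$ unit vectors $v$ whose pairwise inner products are at most $\kappa$ in absolute value. The Gaussians $G_v=N(0,I-(1-\beta^2)vv^\top)$ satisfy $\beta G_v\le\gamma$. By Lemma 4.3, it suffices to show that a distribution $P$ is within distance $\tau(\beta)-\delta$ of at most $2/(\beta\delta^2)$ of them. We use a correlation argument of the kind used in [DKS17].

Let $p$ be the minimum of $1/\beta$ and the density, with respect to $\gamma$, of the absolutely continuous part of $P$. Then $\mathbb E_\gamma p\le1$ and $\mathbb E_\gamma p^2\le1/\beta$. Let $A_v$ be the slab $\{G_v\ge\gamma\}$. Since $G_v/\gamma\le1/\beta$,
$$1-d_{\rm TV}(G_v,P)=\mathbb E_\gamma\min(G_v/\gamma,\,p)\le\mathbb E_\gamma[p\mathbf 1_{A_v}]+G_v(A_v^c).$$
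Also $1-\tau(\beta)=\gamma(A_v)+G_v(A_v^c)$. So if $d_{\rm TV}(G_v,P)\le\tau(\beta)-\delta$, then $\chi_v=\mathbf 1_{A_v}-\gamma(A_v)$ satisfies $\langle p,\chi_v\rangle_\gamma\ge\delta$.

Expanding in Hermite polynomials gives $|\langle\chi_v,\chi_{v'}\rangle_\gamma|\le|\langle v,v'\rangle|$. If $m$ of the vectors satisfy $\langle p,\chi_v\rangle_\gamma\ge\delta$, then Cauchy–Schwarz gives $(m\delta)^2\le(m+m^2\kappa)/\beta$. Hence $m\le2/(\beta\delta^2)$. ∎

The next bound adapts the construction used for means in [DKS18, CCKL25].

**Proposition 4.5.** *For $\varepsilon\le c$ and all large enough $d$ and $n$, any algorithm that finds an $(\alpha,\varepsilon)$-envelope with probability $1/2$ needs lists of size $\exp(c\ell/\varepsilon)$.*

*Proof.* Let $\lambda=C\varepsilon$, $M=\lfloor\alpha^{-1/(4\lambda)}/2\rfloor$, and $G_i=N(0,I+\lambda e_ie_i^\top)$ for $i\le M$. Since $G_i/\gamma\le e^{\lambda x_i^2/2}$, Jensen's inequality gives
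$$\int\max_iG_i\le\mathbb E_\gamma\Big(\sum_ie^{x_i^2/4}\Big)^{2\lambda}\le(\sqrt2M)^{2\lambda}\le\alpha^{-1/2}.$$
So Lemma 4.3 applies with $D\propto\max_iG_i$ and $\beta=\sqrt\alpha$.

Suppose that a Gaussian with covariance $\Sigma$ is an envelope of $m$ of the $G_i$, say $G_1,\dots,G_m$. Let $\Sigma_i'$ be the covariance of the corresponding $G_i'$. By Fact 2.2, it is within $\lambda/4$ of $I+\lambda e_ie_i^\top$ in Frobenius norm. By Lemma 4.1, $\Sigma\succeq\Sigma_i'$ for each $i\le m$, and
$$\operatorname{tr}(\Sigma-\Sigma_1')\le2\ell\,\|\Sigma\|_{\rm op}\le4\ell/\alpha^2.$$
The diagonal entries of $\Sigma-\Sigma_1'$ are nonnegative, and those indexed by $2,\dots,m$ are at least $\lambda/2$. Thus $m\le1+8\ell/(\alpha^2\lambda)$, and $M/(4m)\ge\exp(c\ell/\varepsilon)$. ∎

## 5 Efficient list-decodable learning

This section proves Theorem 1.3. We may assume $\varepsilon\le c$, and it suffices to find an $(\alpha,C\varepsilon)$-envelope. Section 5.1 defines the potential, Section 5.2 finds a descent direction, and Section 5.3 combines them.

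### 5.1 A potential function

Let $Q$ be a distribution with finite second moments. Let $\theta_Q$ be the unique quadratic such that
$$\mathbb E_Qp-\mathbb E_Gp=\langle\theta_Q,p\rangle_G\quad\text{for every quadratic }p.$$
Then $\mathbb E_G\theta_Q=0$, and $\theta_Q$ is an injective affine function of the first two moments of $Q$. Set
$$\kappa=\frac{\varepsilon^2}{\ell+1},\qquad R=\frac{2(\ell+1)}{\varepsilon}.$$
Call $Q$ *admissible* if $\|\theta_Q\|_G\le R$. An admissible $Q$ satisfies
$$|\mathbb E_Qp|\le(1+R)\|p\|_G\quad\text{for every quadratic }p.\tag{1}$$
For a Gaussian $H$, define
$$J_H(Q)=\mathbb E_Q\log\frac GH-\kappa\|\theta_Q\|_G^2,\qquad\Phi(H)=\max_{Q\text{ admissible}}J_H(Q).$$
The admissible $\theta_Q$ form a compact convex set, so a maximizer $Q^*$ exists. Write $\theta^*=\theta_{Q^*}$. Strong concavity in $\theta_Q$ gives
$$J_H(Q)\le\Phi(H)-\kappa\|\theta_Q-\theta^*\|_G^2\quad\text{for all admissible }Q.\tag{2}$$
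Note also that $\Phi(H)\ge J_H(G)=\mathrm{KL}(G\|H)\ge0$.

**Lemma 5.1.** *If $\Phi(H)\le\ell+2\varepsilon$, then $H$ is an $(\alpha,C\varepsilon)$-envelope of $G$.*

*Proof.* Let $f=\log(G/H)$. Taking $Q=G$ in (2) gives $\kappa\|\theta^*\|_G^2\le\ell+1$, that is, $\|\theta^*\|_G\le R/2$. So for any point $x$, the mixture $(1-s)Q^*+s\delta_x$ is admissible for small $s>0$. The derivative of $J_H$ along this path is nonpositive at $s=0$. Since $\langle\theta_{\delta_x},\theta^*\rangle_G=\theta^*(x)$, this says that
$$f(x)-2\kappa\theta^*(x)\le\mathbb E_{Q^*}f-2\kappa\|\theta^*\|_G^2\le\ell+2\varepsilon.$$

The quadratic $p=2\kappa\theta^*$ has $\mathbb E_Gp=0$ and $\|p\|_G\le2\varepsilon$. Let $G_1=Ge^{-p}/\mathbb E_Ge^{-p}$, which is a Gaussian. By Fact 2.1,
$$\mathrm{KL}(G\|G_1)=\log\mathbb E_Ge^{-p}\in[0,C\varepsilon^2].$$
So $d_{\rm TV}(G,G_1)\le C\varepsilon$ by Pinsker's inequality, and $G_1\le Ge^{-p}\le e^{\ell+2\varepsilon}H$.

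It remains to remove the factor $e^{2\varepsilon}$. The quadratic $\sigma=\log(e^{\ell+2\varepsilon}H/G_1)$ is nonnegative. As $s$ goes from $0$ to $1$, the quantity $\mathbb E_{G_1}e^{s\sigma}$ moves continuously from $1$ to $e^{\ell+2\varepsilon}$. Choose $s$ so that it equals $e^{2\varepsilon}$, and let $G'=e^{-2\varepsilon}G_1e^{s\sigma}$. This is a Gaussian with
$$e^{-2\varepsilon}G_1\le G'\le e^{-2\varepsilon}G_1e^\sigma=H/\alpha.$$
The first inequality gives $d_{\rm TV}(G_1,G')\le2\varepsilon$. ∎

### 5.2 Finding a descent direction

#### 5.2.1 Overview

Fix $B\ge\max(1/\alpha,1/\varepsilon)$, and let $b=\lceil B^C\rceil$. We take this $C$ large enough that $b$ exceeds every absolute constant and every fixed power of $B$ that appears in this subsection. Set
$$k=b^7,\qquad\Gamma=e^{b^4},\qquad\Lambda=e^{b^2},\qquad\delta=\Lambda^{-2}.$$
Let $\mathcal P$ be the space of polynomials of degree at most $2k$, and let $W=\Gamma\dim(\mathcal P)/\delta=d^{O(k)}$. Define
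$$\omega(x)=\max\{P(x)^2:P\in\mathcal P,\ \|P\|_\gamma=1\}.$$
This is the sum of squares of an orthonormal basis of $\mathcal P$. So $\omega$ is a polynomial of degree $4k$ with $\mathbb E_\gamma\omega=\dim\mathcal P$.

**Regularity condition.** Let $\widehat G$ be the empirical distribution of the inliers. We call the inliers *regular* if $|\widehat G(A)-G(A)|\le1/W$ for every set $A=\{P_1>0\}\cap\{P_2\ge0\}$ with $P_1,P_2$ of degree at most $4k$. These sets have VC dimension $d^{O(k)}$, so the inliers are regular with probability $0.99$ once $\alpha n\ge d^{Ck}$. The condition is affine invariant and does not mention $H$, so we may use it for guesses $H$ that depend on the data.

Integrating over level sets, regularity gives
$$\Big|\mathbb E_{\widehat G}\big[\min(P^2,M)\mathbf 1_A\big]-\mathbb E_G\big[\min(P^2,M)\mathbf 1_A\big]\Big|\le M/W\tag{3}$$
for all $P\in\mathcal P$, all $M>0$, and all $A=\{p\ge0\}$ with $p$ quadratic.

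A *random contraction* of a tensor is the vector obtained by choosing one mode uniformly at random and contracting every other mode with an independent standard Gaussian vector.

> **Algorithm 1:** $\mathrm{Direction}(S,H)$
>
> 1. Change coordinates so that $H=\gamma$, and let $X_1,\dots,X_n$ be the data. Set $w_i=\mathbf 1[\omega(X_i)\le W]$. Write $\nu=\frac1n\sum_iw_i\delta_{X_i}$ for the current weights.
> 2. While some $P\in\mathcal P$ with $\|P\|_\gamma=1$ has $\int P^2d\nu>\Gamma^2$, multiply each $w_i$ by $1-P(X_i)^2/\max_{j:w_j>0}P(X_j)^2$.
> 3. Let $T_j=\int\mathrm{He}_j\,d\nu$. Choose a uniformly random pair of integers $s,t\ge0$ with $1\le s+t\le k$. View $T_{s+2t}$ as a tensor with $s$ modes in $\mathbb R^d$ and $t$ modes in $\mathbb R^{d\times d}$. Let $y$ be a random contraction of it.
> 4. Choose a random sign. Return $v(x)=\pm\langle y,x\rangle/|y|$ if $y\in\mathbb R^d$, and $v(x)=\pm(x^\top yx-\operatorname{tr}y)/(\sqrt2\|y\|_F)$ if $y\in\mathbb R^{d\times d}$. If $y=0$, return $0$.

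Each round of Step 2 is an eigenvector computation and sets some weight to zero. So the running time is $\mathrm{poly}(n,d^k)$. The output always satisfies $\mathbb E_Hv=0$ and $\|v\|_H\le1$.

**Theorem 5.2.** *Suppose that the inliers are regular, that $G$ and a Gaussian $Q$ are both $B$-near $H$, and that $\mathbb E_Q\log(G/H)\ge\ell+\varepsilon$. Then with probability at least $\exp(-b^{54})$, Algorithm 1 returns $v$ with $\mathbb E_Qv\ge b^{-26}$.*

For the rest of this subsection we assume these hypotheses and take $H=\gamma$. Let $f=\log(G/\gamma)$ and $g=\log(Q/\gamma)$. By Lemma 2.4, both have norm at most $b$ in $L^2(G)$ and in $L^2(Q)$. Let $\mathcal E=\{G\le\Gamma\gamma\}=\{f\le b^4\}$. By Fact 2.1,
$$G(\mathcal E^c)\le Ce^{-cb^3}\le\delta.$$

#### 5.2.2 Analysis of the filter

Step 2 is a standard filter [DKK+16, DK23]. From now on, $\nu$ refers to the final weights. Its total mass is at most $1$.

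**Lemma 5.3.** *The following hold.*

*(i) $\int|P|^2d\nu\le\Gamma^2\|P\|_\gamma^2$ for every real or complex polynomial $P$ of degree at most $2k$.*

*(ii) The sum of $1-w_i$ over the inliers is at most $5\delta\alpha n$.*

*(iii) $\|T_j\|_F\le(30k)^{j/2}$ for $1\le j\le2k$.*

*Proof.* Part (i) is the stopping rule, applied to the real and imaginary parts.

For (ii), call an inlier *typical* if it lies in $\mathcal E\cap\{\omega\le W\}$. By Markov's inequality, $G(\mathcal E\cap\{\omega>W\})\le\Gamma\dim(\mathcal P)/W=\delta$. By regularity, at most a $4\delta$-fraction of the inliers are atypical. If $P\in\mathcal P$ and $\|P\|_\gamma=1$, then (3) gives
$$\frac1n\sum_{i\text{ typical}}P(X_i)^2\le\alpha\,\mathbb E_{\widehat G}\big[\min(P^2,W)\mathbf 1_{\mathcal E}\big]\le\alpha(\Gamma+1).$$
So in each round, typical inliers account for at most a fraction $\alpha(\Gamma+1)/\Gamma^2\le\alpha\delta$ of the weight removed. The total weight removed is at most $n$, which proves (ii).

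For (iii), assume $T_j\ne0$. Let $P=\langle T_j,\mathrm{He}_j\rangle/\|T_j\|_F$, so that $\|P\|_\gamma=\sqrt{j!}$. Let $q=\lfloor2k/j\rfloor\ge k/j$, so that $P^q\in\mathcal P$. By Hölder's inequality, part (i), Fact 2.1, and $\Gamma\le e^k$,
$$\|T_j\|_F=\int P\,d\nu\le\Big(\int P^{2q}d\nu\Big)^{1/2q}\le\Gamma^{1/q}(2q)^{j/2}\sqrt{j!}\le e^j(4k)^{j/2}\le(30k)^{j/2}.\qquad∎$$

#### 5.2.3 Analysis of the moment tensors

Let $u=\mathbb E_Qx$ and $A=\mathbb E_Qxx^\top-I$. Then $|u|\le b$ and $\|A\|_F\le b$.

**Lemma 5.4.** *There are $s,t\ge0$ with $1\le s+t\le k$ such that*
$$\big|\langle T_{s+2t},\,u^{\otimes s}\otimes A^{\otimes t}\rangle\big|\ge\frac{\varepsilon}{40k^2}.$$

The proof uses the following form of Euler summation, a device also used in Barvinok's interpolation method [Bar16]. We prove it in Appendix A.3. Let $\Omega=\{z\in\mathbb C:|z-\frac12|<\frac12+\frac1b\}$.

**Lemma 5.5.** *Let $F$ be a holomorphic function from $\Omega$ to a complex Hilbert space, with $\|F\|\le M$ and with Taylor coefficients $F_m$ at $0$. Then*
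$$\|F(1)-F(0)\|\le\sum_{m=1}^k\|F_m\|+M\Gamma^{-4}.$$

*Proof of Lemma 5.4.*

**A path of complex Gaussians.** Let $\Sigma_Q$ be the covariance of $Q$. For $z\in\Omega$, put
$$\Sigma_z=I+zA-z^2uu^\top=I+z(\Sigma_Q-I)+z(1-z)uu^\top.$$
On $\Omega$, the real part of $z$ is within $1/b$ of $[0,1]$, and $\operatorname{Re}z(1-z)\ge-2/b$. Therefore
$$\operatorname{Re}\Sigma_z\succeq\Big(\frac1B-\frac Bb-\frac{2B^2}b\Big)I\succeq\frac I{2B}.$$
In particular, $\Sigma_z$ is invertible. Define
$$Q_z(x)=\det(2\pi\Sigma_z)^{-1/2}\exp\Big(-\tfrac12(x-zu)^\top\Sigma_z^{-1}(x-zu)\Big),$$
using the holomorphic branch of $\log\det\Sigma_z$ that vanishes at $0$. Then $Q_0=\gamma$ and $Q_1=Q$.

We claim that $\int|Q_z|\le\Gamma$. After a real affine change of variables, $\Sigma_z$ becomes $I+i\operatorname{diag}(\lambda_j)$ and $zu$ becomes $i\beta$, with $\lambda_j$ and $\beta$ real. The lower bound on $\operatorname{Re}\Sigma_z$ gives $\sum_j\lambda_j^2+|\beta|^2\le B^{O(1)}$. In each coordinate,
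$$\operatorname{Re}\frac{(x-i\beta_j)^2}{1+i\lambda_j}=\frac{(x-\lambda_j\beta_j)^2}{1+\lambda_j^2}-\beta_j^2.$$
Integrating, $\int|Q_z|=e^{|\beta|^2/2}\prod_j(1+\lambda_j^2)^{1/4}\le\Gamma$.

**Square roots and truncation.** Write $Q_z/\gamma=e^{q_z}$. Here $q_z$ is a quadratic whose coefficients are holomorphic in $z$, and $q_0=0$. Let $\psi_z=e^{q_z/2}$. The $m$th Taylor coefficient of $\psi_z(x)$ at $z=0$ is a polynomial in $x$ of degree at most $2m$.

We have $\|\psi_z\|_\gamma^2=\int|Q_z|\le\Gamma$. By Cauchy's formula and Fubini's theorem, $z\mapsto\psi_z$ is then holomorphic as a map into $L^2(\gamma)$, with the same Taylor coefficients.

Let $P_z$ be the orthogonal projection of $\psi_z$ onto polynomials of degree at most $2k$. The Taylor coefficients of $\psi_z-P_z$ vanish up to order $k$, so Lemma 5.5 gives $\|\psi_1-P_1\|_\gamma\le\Gamma^{-3}$. Since $\psi_1^2=e^g$ and $\|P_1\|_\gamma\le\|\psi_1\|_\gamma=1$, we get
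$$\mathbb E_\gamma|P_1^2-e^g|\le2\Gamma^{-3}.\tag{4}$$
Now define
$$F(z)=\int P_z^2\,d\nu.$$
This function is holomorphic on $\Omega$. By Lemma 5.3(i) it satisfies $|F|\le\Gamma^3$. Since $P_0=1$, we have $F(0)\le1$.

**The value at $z=1$.** The polynomial $P_1$ is real, so dropping the outliers can only decrease $F(1)$. Using Lemma 5.3(ii) and (3), and then using (4) on the set $\mathcal E$,
$$\begin{aligned}F(1)&\ge\alpha\big(\mathbb E_G\min(P_1^2,\Lambda)-6\delta\Lambda\big)\\&\ge\alpha\big(\mathbb E_G\min(e^g,\Lambda)-7\delta\Lambda-2\Gamma^{-2}\big)\\&\ge\alpha\,\mathbb E_G\big[e^g\mathbf 1_{g\le b^2}\big]-1/b.\end{aligned}$$
Let $a=\ell+\varepsilon$. We have $Ge^g=Qe^f$, and $e^f\ge e^a(1+f-a)$, and $\mathbb E_Qf\ge a$. Therefore
$$\mathbb E_G\big[e^g\mathbf 1_{g\le b^2}\big]=\mathbb E_Q\big[e^f\mathbf 1_{g\le b^2}\big]\ge e^a\Big(1-\|1+f-a\|_Q\cdot Q(g>b^2)^{1/2}\Big).$$
By Fact 2.1, the subtracted term is at most $Cbe^{-cb}\le1/b$. Hence
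$$F(1)\ge e^\varepsilon(1-1/b)-1/b\ge1+\varepsilon/2.$$
Applying Lemma 5.5 to $F$ gives
$$\sum_{m=1}^k|F_m|\ge\varepsilon/2-1/\Gamma\ge\varepsilon/4.\tag{5}$$

**The Taylor coefficients.** The expansions of $P_z$ and $\psi_z$ agree up to order $k$. So for $m\le k$ we have $F_m=\int\phi_m\,d\nu$, where the polynomial $\phi_m$ is the $m$th Taylor coefficient of $Q_z/\gamma$. For small real $z$, the moment generating function of $Q_z$ gives
$$\mathbb E_{x\sim\gamma}\big[(Q_z/\gamma)(x+\xi)\big]=\exp\Big(z\langle u,\xi\rangle-\frac{z^2}2\langle u,\xi\rangle^2+\frac z2\xi^\top A\xi\Big).$$
Write $e^{w-w^2/2}=\sum_sc_sw^s$. Cauchy's estimate gives $|c_s|\le e^{3/2}<5$.

The map $\phi\mapsto\mathbb E_{x\sim\gamma}\phi(x+\xi)$ is injective on polynomials and sends $\mathrm{He}_j$ to $\xi^{\otimes j}$. Comparing coefficients of $z^m$ therefore identifies $\phi_m$. Integrating against $\nu$,
$$F_m=\sum_{s+t=m}\frac{c_s}{2^t\,t!}\big\langle T_{s+2t},\,u^{\otimes s}\otimes A^{\otimes t}\big\rangle.$$
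There are at most $2k^2$ pairs $(s,t)$ with $1\le s+t\le k$, so (5) proves the lemma. ∎

#### 5.2.4 Analysis of the random contraction

Random contractions are a familiar tool in tensor decomposition [BKS15, MSS16]. We need a version that assumes only a bound on the Frobenius norm. Its proof is in Appendix A.4.

**Lemma 5.6.** *Let $T\in\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_m}$ be nonzero, and let $\eta\in(0,1]$. Suppose that $|u_j|\le1$ for all $j$, and that*
$$|\langle T,u_1\otimes\dots\otimes u_m\rangle|\ge\eta^m\|T\|_F.$$
*Let $y$ be a random contraction of $T$, with free mode $i$. Then with probability at least $\exp(-Cm/\eta^2)$,*
$$|\langle y,u_i\rangle|>\frac{\eta}{2\sqrt m}\,|y|.$$

*Proof of Theorem 5.2.* With probability at least $1/(2k^2)$, Step 3 chooses the pair $(s,t)$ from Lemma 5.4. Let $m=s+t$ and $T=T_{s+2t}$. By Lemma 5.3(iii), $\|T\|_F\le(30k)^m$. Hence
$$\frac{|\langle T,(u/b)^{\otimes s}\otimes(A/b)^{\otimes t}\rangle|}{\|T\|_F}\ge\frac{\varepsilon}{40k^2}(30kb)^{-m}\ge\eta^m,\qquad\eta=b^{-23}.$$
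Depending on the free mode, $\mathbb E_Qv$ equals $\pm\langle y,u\rangle/|y|$ or $\pm\langle y,A\rangle/(\sqrt2\|y\|_F)$. By Lemma 5.6, with probability at least $\exp(-Cb^{53})$ we have
$$|\mathbb E_Qv|\ge\frac{b\eta}{2\sqrt{2k}}\ge b^{-26}.$$
The sign is correct with probability $1/2$. ∎

### 5.3 Combining ingredients: proof of Theorem 1.3

**Parameters.** Let $B_0$ be as in Theorem 2.5, and set
$$B_1=(1+R)B_0^C,\qquad B_2=CB_0B_1,\qquad B_3=(RB_2)^C,\qquad B=3B_3^2/\varepsilon.$$
Define $b$ and $k$ from this $B$ as in Section 5.2. Let
$$\xi=b^{-26},\qquad h=\xi\kappa/B_3^2,\qquad t_*=\lceil2B_1/(h\xi)\rceil.$$
All these quantities and their inverses are at most $\mathrm{poly}(1/\alpha\varepsilon)$.

> **Algorithm 2:** For each $H_0$ in the list of Theorem 2.5, change coordinates so that $H_0=\gamma$, and make $\lceil5\exp(t_*b^{54})\rceil$ independent runs. A run starts at $H=H_0$ and repeats the following $t_*$ times.
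>
> 1. *Step.* Let $v=\mathrm{Direction}(S,H)$. Replace $H$ by the Gaussian proportional to $He^{hv}$.
> 2. *Clip.* Write $H$ as a product of one-dimensional Gaussians in an orthonormal eigenbasis of its covariance. Replace every factor of variance greater than $3B_1$ by $N(0,B_1)$.
>
> Output all iterates of all runs, including the starting points.

The step is well defined by Fact 2.1, because $h\le c$. With probability at least $0.98$, the inliers are regular and $G$ is $B_0$-near some $H_0$ in the list. We condition on this event and consider a run that starts from this $H_0$.

**Clipping does not increase the potential.** By (1) and Lemma 2.4, $\Phi(H_0)\le B_1$. For the same reason, $\mathbb E_Q\langle a,x\rangle^2\le B_1$ for every admissible $Q$ and every unit vector $a$.

A factor of variance greater than $3B_1$ contributes more than $\log(2\pi B_1)+1$ to $-2\,\mathbb E_Q\log H$. Its replacement contributes at most $\log(2\pi B_1)+1$. So clipping does not increase $J_H(Q)$ for any admissible $Q$.

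**The iterates stay near $G$.** Call $H$ *valid* if its covariance is at most $3B_1I$ and $\Phi(H)\le B_1$. The starting point $H_0$ is valid.

Let $H$ be valid, and write $G=N(\mu,\Sigma)$ in coordinates where $H=\gamma$. The eigenvalues $\lambda_i$ of $\Sigma$ are at least $1/(3B_0B_1)$. Moreover,
$$|\mu|^2+\sum_i(\lambda_i-1-\log\lambda_i)=2\,\mathrm{KL}(G\|H)\le2B_1.$$
Since $\lambda-1-\log\lambda\ge c\min(|\lambda-1|,|\lambda-1|^2)$, we get $\|\Sigma-I\|_F\le CB_1$. So $G$ is $B_2$-near $H$.

**Claim 5.7.** *Suppose that $H$ is valid and $\Phi(H)>\ell+2\varepsilon$. Then with probability at least $\exp(-b^{54})$, the next iterate is valid and has potential at most $\Phi(H)-h\xi/2$.*

*Proof.* Let $f=\log(G/H)$, and let $Q^*$ maximize $J_H$. Then $\mathbb E_{Q^*}f>\ell+2\varepsilon$. By Lemma 2.4 and (1), every quadratic $p$ satisfies
$$\|p\|_G\le B_3\|p\|_H,\qquad|\mathbb E_{Q^*}p|\le B_3\|p\|_H,$$
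and also $|\mathbb E_Hf|\le B_3$.

The covariance of $Q^*$ may be singular, so we perturb it. Let $\beta=\varepsilon/(2B_3)$, and let $Q$ be the Gaussian with the same first two moments as $(1-\beta)Q^*+\beta H$. Since $\ell+1\le B_3$,
$$\mathbb E_Qf\ge(1-\beta)(\ell+2\varepsilon)-\beta B_3\ge\ell+\varepsilon.$$
In coordinates where $H=\gamma$, we have $|\mathbb E_Qx|\le B_3$ and $\|\mathbb E_Qxx^\top-I\|_F\le\sqrt2B_3$, and the covariance of $Q$ is at least $\beta I$. So $Q$ is $B$-near $H$.

By Theorem 5.2, $\mathbb E_Qv\ge\xi$ with probability at least $\exp(-b^{54})$. Since $\mathbb E_Hv=0$, this implies $\mathbb E_{Q^*}v\ge\xi$. Assume that this happens, and let $H'\propto He^{hv}$.

Let $Q'$ be admissible, and put $\Delta=\|\theta_{Q'}-\theta^*\|_G$. Then $\mathbb E_{Q'}v\ge\xi-B_3\Delta$. By (2) and Fact 2.1,
$$\begin{aligned}J_{H'}(Q')&=J_H(Q')-h\,\mathbb E_{Q'}v+\log\mathbb E_He^{hv}\\&\le\Phi(H)-\kappa\Delta^2-h\xi+hB_3\Delta+Ch^2\\&\le\Phi(H)-h\xi+h^2\Big(\frac{B_3^2}{4\kappa}+C\Big)\\&\le\Phi(H)-h\xi/2.\end{aligned}$$
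Clipping restores the bound on the covariance and does not increase the potential. ∎

**Concluding.** The potential starts at no more than $B_1$ and is nonnegative. By Claim 5.7, with probability at least $\exp(-t_*b^{54})$ a run reaches an iterate with $\Phi\le\ell+2\varepsilon$. So some run does this with probability at least $1-e^{-5}$. By Lemma 5.1, that iterate is an $(\alpha,C\varepsilon)$-envelope of $G$. The total failure probability is less than $0.1$.

The list has size $\exp(\mathrm{poly}(1/\alpha\varepsilon))$. Theorem 2.5 and the regularity condition need $n\ge d^{\mathrm{poly}(1/\alpha\varepsilon)}$. For such $n$, everything after the call to Theorem 2.5 takes time $\mathrm{poly}(n)$. This proves Theorem 1.3. ∎

## A Deferred proofs

### A.1 Proof of Corollary 1.5

Let $\delta=c\alpha^4\varepsilon^2/\ell$, and run Theorem 1.3 with accuracy $c\delta$. We process every Gaussian in the list as follows, and analyze one that is an envelope.

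Change coordinates so that this Gaussian is $\gamma$, and keep the notation $G=N(\mu,\Sigma)$ with $\Sigma=\Sigma_0+P$. Let $G'=N(\mu',I-\Delta)$ be as in Definition 1.2. By Lemma 4.1 and Fact 2.2,
$$\Delta\succeq0,\qquad\operatorname{tr}\Delta\le2\ell,\qquad\|I-\Delta-\Sigma\|_F\le\delta.$$
So the known matrix $I-\Sigma_0$ is within $\delta$ of $\Delta+P$ in operator norm. By Weyl's inequalities, it has at most $r+2\ell/\delta$ eigenvalues greater than $2\delta$. Let $V$ be the span of the corresponding eigenvectors, and let $\Pi$ be the projection onto $V^\perp$.

Since $P\succeq0$, we have $\Pi\Delta\Pi\preceq3\delta I$. Hence
$$\|\Delta\Pi\|_F^2\le\operatorname{tr}\Delta\cdot\|\Pi\Delta\Pi\|_{\rm op}\le6\ell\delta.$$
The last bound in Lemma 4.1 likewise gives $|\Pi\mu'|^2\le6\ell\delta$. Thus $(\mu',\Delta)$ is within $c\alpha^2\varepsilon$ of a vector and a symmetric matrix supported on $V$, each of norm at most $2\ell$.

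Enumerate a grid that approximates all such pairs to within $c\alpha^2\varepsilon$. It has $\exp(\mathrm{poly}((r+1)/\alpha\varepsilon))$ points $(\hat\mu,\hat\Delta)$. Output $N(\hat\mu,I-\hat\Delta)$ for each of them with $\hat\Delta\prec I$. Since $I-\Delta\succeq\alpha^2I$, Fact 2.2 shows that one of the outputs is within $\varepsilon/2$ of $G'$, and hence within $\varepsilon$ of $G$. ∎

### A.2 Proof of Lemma 2.4

Take $H=\gamma$ and $G=N(\mu,\Sigma)$. In the coordinates where $G$ is standard, $H=N(-\Sigma^{-1/2}\mu,\Sigma^{-1})$. This gives the first claim.

Write $p=a_0+\langle a,x\rangle+x^\top Ax-\operatorname{tr}A$ with $A$ symmetric. Then $\|p\|_\gamma^2=a_0^2+|a|^2+2\|A\|_F^2$, while
$$\mathbb E_Gp=a_0+\langle a,\mu\rangle+\langle A,\Sigma-I+\mu\mu^\top\rangle,$$
$$\operatorname{Var}_Gp=|\Sigma^{1/2}(a+2A\mu)|^2+2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2.$$
This gives the second claim.

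Under $G$, the function $\log(G/\gamma)$ has variance $|\Sigma^{1/2}\mu|^2+\frac12\|\Sigma-I\|_F^2$. Its mean is $\frac12|\mu|^2+\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Sigma$. The third claim follows from $0\le\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$. ∎

### A.3 Proof of Lemma 5.5

The Möbius map
$$\varphi(w)=\frac{2(b+1)\,w}{b\,(b+2-bw)}$$
has $\varphi(0)=0$, $\varphi(1)=1+1/b$ and $\varphi(-1)=-1/b$, and it maps the unit disc onto $\Omega$. Its Taylor coefficients are nonnegative. Also $\varphi(r)=1$ for
$$r=1-\frac2{b^2+2b+2}\le1-b^{-2}.$$

By Cauchy's estimate, the Taylor coefficients of $F\circ\varphi$ have norm at most $M$. So $F(1)=F(\varphi(r))$ differs from the degree-$k$ Taylor polynomial of $F\circ\varphi$, evaluated at $r$, by at most
$$\frac{Mr^k}{1-r}\le Mb^2e^{-b^5}\le M\Gamma^{-4}.$$
The value of that polynomial is $F_0+\sum_{m=1}^ka_mF_m$, where $a_m$ is a partial sum of the Taylor series of $\varphi^m$ at $r$. This series has nonnegative terms and sums to $1$, so $a_m\in[0,1]$. ∎

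### A.4 Proof of Lemma 5.6

Normalize so that $\|T\|_F=1$. For $J\subseteq[m]$, let $T(u_J)$ be the contraction of $T$ with $u_j$ in each mode $j\in J$. Put
$$a_J=\eta^{-2|J|}\|T(u_J)\|_F^2,\qquad Z=\sum_Ja_J.$$
We have $a_\emptyset=1\le a_{[m]}$, so the nonempty sets contribute at least $Z/2$. Hence some $i$ satisfies $\sum_{J\ni i}a_J\ge Z/(2m)$. This $i$ is the free mode with probability $1/m$, and we condition on that.

First suppose that the contracting vectors $g_j$, $j\ne i$, are drawn from $N(0,I+\eta^{-2}u_ju_j^\top)$ instead. We mark this law with a tilde. Let $Y=\langle y,u_i\rangle^2$. Expanding the tensor product of the covariances,
$$\widetilde{\mathbb E}|y|^2=\sum_{J\not\ni i}a_J\le Z,\qquad\widetilde{\mathbb E}Y=\eta^2\sum_{J\ni i}a_J\ge\frac{\eta^2Z}{2m}.$$
Let $\mathcal A$ be the event $Y>\eta^2|y|^2/(4m)$. Then $\widetilde{\mathbb E}[Y\mathbf 1_{\mathcal A}]\ge\frac12\widetilde{\mathbb E}Y$. By Fact 2.1, $\widetilde{\mathbb E}Y^2\le9^{m-1}(\widetilde{\mathbb E}Y)^2$. So Cauchy–Schwarz gives
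$$\widetilde{\Pr}[\mathcal A]\ge\tfrac14\,9^{1-m}\ge2\cdot9^{-m}.$$

Now let $U=\sum_{j\ne i}\langle g_j,u_j/|u_j|\rangle^2$. The density of the tilted law with respect to the standard one is at most $e^{U/2}$. Under the tilted law, $U$ is a sum of fewer than $m$ squares of independent centered Gaussians, each of variance at most $2/\eta^2$. Thus $\widetilde{\Pr}[U>Cm/\eta^2]\le9^{-m}$, and
$$\Pr[\mathcal A]\ge e^{-Cm/(2\eta^2)}\,\widetilde{\Pr}\big[\mathcal A,\ U\le Cm/\eta^2\big]\ge9^{-m}e^{-Cm/(2\eta^2)}.\qquad∎$$
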